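\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\reg}{\mathfrak{R}}
\newcommand{\alg}{\texttt{RiskAwareUCB}}

\title{A Short Proof of Near-Optimal Regret\\ for MNL Bandits Under Risk Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xi, Tao and Zhou showed that their algorithm \alg{} for MNL bandits has regret $\tilde{\mathcal O}(\sqrt{NT})$ under every bounded quasiconvex risk criterion that obeys a one-sided Lipschitz condition. We give a short proof from first principles, for the same algorithm and under the same assumptions. Optimism follows by deleting products at random from the best assortment. Both confidence bounds follow from Markov's inequality for a product of factors with conditional mean one. The proof uses neither geometric random variables nor a concentration theorem.
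\end{abstract}

\section{Introduction}

An online store carries $N$ products but can show only $K$ of them to each visitor, and it must learn from its own sales which ones to show. The store may also care about more than average profit. If it wants to avoid poor outcomes, for instance, it may judge a display by its conditional value-at-risk.

The usual model of the visitors is the \emph{multinomial logit} (MNL) model. Each product $i\in[N]=\{1,\dots,N\}$ has an unknown preference parameter $v_i\in[0,1]$, and the no-purchase option, numbered $0$, has $v_0=1$. At each step $t=1,\dots,T$ the store offers an assortment $A_t\subseteq[N]$ with $|A_t|\le K$, and the visitor makes a choice $c_t\in A_t\cup\{0\}$. Let $\mathcal H_t$ be the history before this choice, including $A_t$. Then
\begin{equation}\label{eq:model}
\Pr(c_t=i\mid\mathcal H_t)=\frac{v_i}{w(A_t,\bm v)}\quad\text{for } i\in A_t\cup\{0\},
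\qquad\text{where } w(S,\bm u)=1+\sum_{i\in S}u_i .
\end{equation}

\citet{xi} proved that an upper confidence bound (UCB) algorithm attains regret $\tilde{\mathcal O}(\sqrt{NT})$ in this model for a large class of risk criteria. Their proof combines a geometric argument about quasiconvex functions with the concentration analysis of \citet{agrawal}. In this paper we replace both by direct calculations from \eqref{eq:model}.

\section{Problem Formulation}

A sale of product $i$ earns a known profit $r_i\in(0,1]$, and $r_0=0$. Let $G_i$ be the distribution function of the point mass at $r_i$. Under parameters $\bm u\in[0,1]^N$, the profit of an assortment $S$ has the distribution function $F(S,\bm u)$ given by
\begin{equation}\label{eq:F}
w(S,\bm u)\,F(S,\bm u)=G_0+\sum_{i\in S}u_iG_i .
\end{equation}
A \emph{risk criterion} is a real function $U$ on the set $\mathcal D[0,1]$ of distribution functions of $[0,1]$-valued random variables. Let $S^*$ be any maximizer of $U(F(S,\bm v))$ over $|S|\le K$. The gap of an assortment and the regret of a policy are
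\[
\Delta(S)=U(F(S^*,\bm v))-U(F(S,\bm v)),\qquad
\reg_T=\E\sum_{t=1}^T\Delta(A_t).
\]

\section{Related Work and Our Contribution}

For expected revenue, \citet{agrawal} introduced the UCB algorithm that repeats an assortment until a no-purchase, and \citet{chenwang} proved an $\Omega(\sqrt{NT})$ lower bound. \citet{cassel} studied quasiconvex risk criteria in ordinary bandits. \citet{xi} joined these two lines of work. We know of no proof of their theorem other than their own.

That proof has two main inputs. The first is a monotonicity lemma (their Lemmas~5 and~6). It is proved by taking an optimal assortment of minimum size, intersecting a line with a simplex, and extrapolating along the line. The second is a confidence lemma (their Lemma~7), whose proof is left to Lemma~4.1 of \citet{agrawal}. There one shows that the sales of a product in successive episodes are independent geometric variables, develops Chernoff bounds for such variables, and converts them to bounds with empirical widths. \citet{grant} give a martingale alternative based on the cumulants of the geometric law.

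Closer to our treatment are \citet{saha} and \citet{chen}, who compare each product with the no-purchase option one step at a time and use Bernstein-type bounds. They analyze different algorithms and do not consider risk criteria.

\paragraph{Our Contribution}
We keep the outline of \citet{agrawal} and \citet{xi}: establish optimism, bound the confidence widths, and add them up. Each part becomes an elementary calculation.
\begin{itemize}
\item Monotonicity is one application of linearity of expectation to \eqref{eq:F}. No minimality or extrapolation is needed.
\item The upper and lower confidence bounds come from a single mean-one product. We never need the law of the sales in an episode, or independence between episodes.
\item The regret is charged to the no-purchase steps by an exact identity. We never need the law of an episode's length, and an unfinished last episode requires no separate treatment.
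\end{itemize}
Nothing is lost in the bound. Its two main terms have the same order as in \citet{xi}, and their additional $\mathcal O(\gamma_1N\ln T)$ term becomes $2\gamma_1$, where $\gamma_1$ bounds $|U|$.

The devices we use have precedents. Lemma~\ref{lem:mono} is a form of the fact that a quasiconvex function on a box is largest at a vertex. Quasiconvexity in the preference parameters was observed by \citet{xi}, and mixtures of MNL assortments are familiar in revenue management \citep{topaloglu,gallego}. Products of the form $\prod_t(1+\theta Y_t)$, with the inequality $\ln(1+z)\ge z-z^2$, appear in \citet{cesa}, and such products underlie confidence bounds by betting \citep{waudby}. Bounding the probability of each possible pair of counts is the method of types \citep{csiszar}. Exchanging choice probabilities for indicators in the regret sum is also done by \citet{saha}.

\section{Assumptions}

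We make the three assumptions of \citet{xi}, with constants $\gamma_1,\gamma_2\ge0$. Inequalities between vectors are coordinatewise.

\begin{assumption}[Quasiconvexity]\label{ass:qc}
$U(\lambda F_1+(1-\lambda)F_2)\le\max\{U(F_1),U(F_2)\}$ whenever $F_1,F_2\in\mathcal D[0,1]$ and $\lambda\in[0,1]$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bd}
$|U|\le\gamma_1$ on $\mathcal D[0,1]$.
\end{assumption}

\begin{assumption}[One-sided Lipschitz Condition]\label{ass:lip}
For every $S\subseteq[N]$ and $\bm u\ge\bm v$,
\[
w(S,\bm v)\,\bigl[U(F(S,\bm u))-U(F(S,\bm v))\bigr]\le\gamma_2\sum_{i\in S}(u_i-v_i).
\]
\end{assumption}

By induction, Assumption~\ref{ass:qc} extends to all finite convex combinations.

\section{Algorithms}

The algorithm \alg{} of \citet{xi} works in episodes $\ell=1,2,\dots$. Let $T_i(\ell)$ be the number of episodes before $\ell$ that offered product $i$, and let $s_i(\ell)$ be the number of sales of $i$ in those episodes. Put
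\[
b_\ell=48\ln(\sqrt N\ell+1),\qquad \Phi_\ell(x)=x+\sqrt{b_\ell x}+b_\ell .
\]
Episode $\ell$ runs as follows.
\begin{enumerate}
\item For each $i$, set $\tilde v_i^\ell=\min\{\Phi_\ell(s_i(\ell))/T_i(\ell),\,1\}$, with $\tilde v_i^\ell=1$ if $T_i(\ell)=0$.
\item Choose $S_\ell$ to maximize $U(F(S,\tilde{\bm v}^\ell))$ over $|S|\le K$, breaking ties arbitrarily.
\item Offer $S_\ell$ until a no-purchase occurs or the $T$ steps are used up.
\end{enumerate}
Step~1 is the original index, written in terms of the count $s_i(\ell)$ rather than the average $s_i(\ell)/T_i(\ell)$. The following is Theorem~4 of \citet{xi}, with explicit constants.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:qc}, \ref{ass:bd} and~\ref{ass:lip}, the regret of \alg{} satisfies
\begin{equation}\label{eq:main}
\reg_T\le4\gamma_2\sqrt{b_TNT}+4\gamma_2b_TN(1+\ln T)+2\gamma_1 .
\end{equation}
Moreover, $\reg_T=\tilde{\mathcal O}(\sqrt{NT})$ for all $N$ and $T$, where $\tilde{\mathcal O}$ suppresses logarithmic factors and the constants $\gamma_1,\gamma_2$.
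\end{theorem}

We need two lemmas. The first says that overestimating the parameters cannot lower the optimal value, because an overestimate can be undone by deleting products at random.

\begin{lemma}[Monotone Maximum]\label{lem:mono}
If $\bm u\ge\bm v$, then $U(F(S^*,\bm v))\le\max_{|S|\le K}U(F(S,\bm u))$.
\end{lemma}

\begin{proof}
Form a random set $R\subseteq S^*$ by keeping each $i\in S^*$ independently with probability $v_i/u_i$, where $0/0=0$. By \eqref{eq:F},
\[
\E\bigl[w(R,\bm u)F(R,\bm u)\bigr]=G_0+\sum_{i\in S^*}v_iG_i=w(S^*,\bm v)F(S^*,\bm v).
\]
Likewise $\E\,w(R,\bm u)=w(S^*,\bm v)$. So $F(S^*,\bm v)$ is a convex combination of the functions $F(S,\bm u)$ with $S\subseteq S^*$, and Assumption~\ref{ass:qc} gives the claim.
\end{proof}

The second lemma controls the index. It rests on the fact that an offered product $i$ is bought with exactly $v_i$ times the probability of a no-purchase.

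\begin{lemma}[Confidence Bounds]\label{lem:conf}
Let $\mathcal B_\ell$ be the event that episode $\ell$ starts and, for some $i$, the bounds
\begin{equation}\label{eq:conf}
0\le\tilde v_i^\ell-v_i\le2\sqrt{\frac{b_\ell v_i}{T_i(\ell)+1}}+\frac{4b_\ell}{T_i(\ell)+1}
\end{equation}
fail. Then $\Pr(\mathcal B_\ell)\le(\sqrt N\ell+1)^{-4}$.
\end{lemma}

\begin{proof}
Fix $\ell$ and $i$, and write $v,\tilde v,b,\Phi$ for $v_i,\tilde v_i^\ell,b_\ell,\Phi_\ell$. Call a step $t\le T$ \emph{relevant} if it belongs to an episode before $\ell$ and $i\in A_t$. This is determined by $\mathcal H_t$. Among the relevant steps, let $s$ count the sales of $i$ and let $n$ count the no-purchases. Put $a=\min\{s,n\}$, so that $0\le a\le n<\ell$. Call two numbers $x,y\ge0$ \emph{close} if $y\le\Phi(x)$ and $x\le\Phi(y)$.

\smallskip
\emph{If episode $\ell$ starts and $a$ is close to $vn$, then \eqref{eq:conf} holds for $i$.}
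Here $s=s_i(\ell)$ and $n=T_i(\ell)$. As $\Phi$ is increasing and $\Phi(n)\ge n$, we have $n\tilde v=\min\{\Phi(a),n\}$. Since $\Phi(a)\ge vn$ and $v\le1$, this gives $\tilde v\ge v$ (for $n=0$, recall that $\tilde v=1$). Using $\sqrt{\Phi(x)}\le\sqrt x+\sqrt b$, we also get
\[
n\tilde v\le\Phi(a)\le\Phi(\Phi(vn))\le vn+2\sqrt{bvn}+3b .
\]
Adding $\tilde v-v\le1\le b$ yields $(n+1)(\tilde v-v)\le2\sqrt{bvn}+4b$, which implies \eqref{eq:conf}.

\smallskip
\emph{If $0\le j\le k<\ell$ are integers and $j$ is not close to $vk$, then $\Pr(a=j,\,n=k)\le e^{-b/8}$.}
Let $x<y$ be the numbers $j$ and $vk$ in increasing order. Their difference $d=y-x$ exceeds $\sqrt{bx}+b$, so
\begin{equation}\label{eq:far}
d^2=d(d-b)+bd\ge bx+bd=by\ge b(j+vk)/2 .
\end{equation}
Let $Y_t=\ind{c_t=i}-v\,\ind{c_t=0}$ at relevant steps and $Y_t=0$ at all others. By \eqref{eq:model}, $\E[Y_t\mid\mathcal H_t]=0$. Therefore, with the constant $\theta=\frac{j-vk}{2(j+vk)}\in[-\frac12,\frac12]$, the positive random variable
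\[
M=\prod_{t=1}^T(1+\theta Y_t)=(1+\theta)^s(1-\theta v)^n
\]
has mean $1$. On the event $\{a=j,\,n=k\}$, either $s=j$, or $s>j=k$ and then $\theta\ge0$. In both cases $M\ge(1+\theta)^j(1-\theta v)^k$. For $z\ge-\frac12$ we have $\ln(1+z)\ge z-z^2$, because the difference vanishes at $0$ and has derivative $z(1+2z)/(1+z)$. Together with $v^2\le v$ and \eqref{eq:far}, this shows that on the same event
\[
\ln M\ge\theta(j-vk)-\theta^2(j+vk)=\frac{d^2}{4(j+vk)}\ge\frac b8 .
\]
Markov's inequality proves the claim.

\smallskip
There are $N$ products and at most $\ell^2$ pairs $(j,k)$. Hence
\[
\Pr(\mathcal B_\ell)\le N\ell^2e^{-b/8}=N\ell^2(\sqrt N\ell+1)^{-6}\le(\sqrt N\ell+1)^{-4}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L\le T$ be the number of no-purchases. They are the last steps of episodes $1,\dots,L$. Since $\Pr(c_t=0\mid\mathcal H_t)=1/w(A_t,\bm v)$, every function $f$ of the assortment satisfies
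\begin{equation}\label{eq:charge}
\E\sum_{t=1}^Tf(A_t)=\E\sum_{t=1}^T\ind{c_t=0}\,w(A_t,\bm v)f(A_t)=\E\sum_{\ell=1}^Lw(S_\ell,\bm v)f(S_\ell).
\end{equation}

Take $f=\Delta$, and let $\ell\le L$. Outside $\mathcal B_\ell$ we have $\tilde{\bm v}^\ell\ge\bm v$. Lemma~\ref{lem:mono} and the choice of $S_\ell$ then give $U(F(S^*,\bm v))\le U(F(S_\ell,\tilde{\bm v}^\ell))$, so by Assumption~\ref{ass:lip},
\[
w(S_\ell,\bm v)\Delta(S_\ell)\le\gamma_2\sum_{i\in S_\ell}(\tilde v_i^\ell-v_i).
\]
On $\mathcal B_\ell$ the left side is at most $2\gamma_1(N+1)$, by Assumption~\ref{ass:bd}. Let $n_i$ be the number of episodes $\ell\le L$ that offer $i$. Along these episodes, $T_i(\ell)+1$ takes the values $1,\dots,n_i$. Thus \eqref{eq:conf} and $b_\ell\le b_T$ give
\begin{align*}
\reg_T&\le\gamma_2\,\E\sum_{i=1}^N\sum_{k=1}^{n_i}\Bigl(2\sqrt{\frac{b_Tv_i}{k}}+\frac{4b_T}{k}\Bigr)+2\gamma_1\sum_{\ell=1}^T(N+1)\Pr(\mathcal B_\ell)\\
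&\le4\gamma_2\sqrt{b_T}\;\E\sum_{i=1}^N\sqrt{v_in_i}+4\gamma_2b_TN(1+\ln T)+2\gamma_1 ,
\end{align*}
where the last term uses $(N+1)\Pr(\mathcal B_\ell)\le(\ell+1)^{-2}$, from Lemma~\ref{lem:conf}.

Now take $f=1$ in \eqref{eq:charge} to get $T=\E\sum_{\ell\le L}w(S_\ell,\bm v)\ge\E\sum_iv_in_i$. By Cauchy--Schwarz, $\E\sum_i\sqrt{v_in_i}\le\sqrt{NT}$, which proves \eqref{eq:main}.

If $N\le T$, then $N\le\sqrt{NT}$ and \eqref{eq:main} is $\tilde{\mathcal O}(\sqrt{NT})$. If $N>T$, then $\reg_T\le2\gamma_1T\le2\gamma_1\sqrt{NT}$.
\end{proof}

\section{Examples of Risk Criteria}

The proof of the theorem is complete, and it applies to every criterion for which \citet{xi} verify the assumptions, including the Sharpe ratio and entropy risk. We add a quick way to check Assumption~\ref{ass:lip}.

\begin{proposition}
If $|U(F_1)-U(F_2)|\le C\|F_1-F_2\|_\infty$ on $\mathcal D[0,1]$, then Assumption~\ref{ass:lip} holds with $\gamma_2=C$.
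\end{proposition}

\begin{proof}
Let $\bm u\ge\bm v$. By \eqref{eq:F},
\[
w(S,\bm u)\bigl[F(S,\bm u)-F(S,\bm v)\bigr]=\sum_{i\in S}(u_i-v_i)\bigl[G_i-F(S,\bm v)\bigr].
\]
It remains to note that $\|G_i-F(S,\bm v)\|_\infty\le1$ and $w(S,\bm u)\ge w(S,\bm v)$.
\end{proof}

For example, the conditional value-at-risk at level $\alpha\in(0,1]$ is $1-\alpha^{-1}\int_0^1\min\{F(x),\alpha\}\,\mathrm dx$. It is convex in $F$, takes values in $[0,1]$, and is $\alpha^{-1}$-Lipschitz in the supremum norm. So Theorem~\ref{thm:main} applies with $\gamma_1=1$ and $\gamma_2=1/\alpha$. The case $\alpha=1$ is expected revenue.

\section{Conclusion}

The regret bound for \alg{} follows from three short calculations with the MNL formula: a random deletion, a mean-one product, and a charge to the no-purchase steps. The proof uses the constraint $|S|\le K$ only through the fact that subsets of feasible assortments are feasible, so it covers any constraint with that property. We have not treated the Thompson sampling variant in the appendix of \citet{xi}.

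\end{document}
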